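\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,cite}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\Qbb{\mathbb{Q}}
\def\D{\mathsf{D}}
\def\Dhat{\widehat{\mathsf{D}}}
\def\Pcal{\mathcal{P}}
\def\Gcal{\mathcal{G}}
\def\Fcal{\mathcal{F}}
\def\Hcal{\mathcal{H}}
\def\Ecal{\mathcal{E}}
\def\Rcal{\mathcal{R}}
\def\Ncal{\mathcal{N}}
\def\prox{\mathsf{prox}}
\def\defn{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\title{The Sample Complexity of Prior Adaptation in PnP-ADMM\\ with Expansive Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
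\noindent
Plug-and-Play (PnP) methods reconstruct images by alternating between a measurement model and a learned denoiser. Their convergence theory now covers \emph{expansive} denoisers and \emph{mismatched} priors, with an error that adaptation to the target distribution is expected to remove. This paper determines how many target images adaptation requires. Suppose that images have $n$ pixels and energy at most $\tau^2$ per pixel, and that the target MMSE denoiser at noise level $\sigma$ is $L$-Lipschitz. Set $\kappa=(1-1/L)\tau^2/\sigma^2$. We prove that the number of images needed to close the gap to the target denoiser lies between $(1+\kappa/23)^{n/2}$ and $(1+\kappa)^{n/2}e^{o(n)}$. Thus the exponent is, up to a universal factor, the capacity of a Gaussian channel with noise variance $\sigma^2L/(L-1)$. The transition at $L=1$ is abrupt. At $L=1$, polynomially many images reach any fixed accuracy. For every $L>1$, subexponentially many images remove no fraction of the worst-case mismatch. We also transfer these conclusions to reconstruction with PnP-ADMM, including image super-resolution.
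\end{abstract}

\section{Introduction}

An \emph{imaging inverse problem} asks for an image given incomplete and noisy measurements of it. The missing information has to come from a prior, and priors are now usually learned from example images.

\emph{Plug-and-Play (PnP)} methods~\cite{Venkat,Kamilov} represent the prior by a denoiser placed inside an iterative solver. Much of their convergence theory requires the denoiser, or its residual, to be nonexpansive~\cite{Sreehari,Ryu}. That requirement can be relaxed for \emph{minimum mean squared error (MMSE)} denoisers~\cite{Xu2020}. Shoushtari, Liu, Chandler, Asif, and Kamilov~\cite{Shoushtari} analyzed the ADMM variant of PnP with an MMSE denoiser that is possibly expansive and trained on the wrong distribution. Their error bound depends on the distance to the target denoiser. They proposed reducing this distance by adapting the denoiser on target images, and found experimentally that a few images help considerably.

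This leaves open how many images are needed for a guarantee, and whether expansiveness affects that number. We show that expansiveness governs it. A denoiser that is $L$-Lipschitz at noise variance $\sigma^2$ remains regular up to the variance
\[
t_*=\frac{\sigma^2L}{L-1}.
\]
The image content that can be distinguished at this larger noise level may have to be memorized, at a cost exponential in the information it carries. All finer content adds only a polynomial factor at fixed accuracy. We prove upper and lower bounds that make this description precise.

The proofs, and the standard facts that they use, are in the supplementary material.

\section{Background}

\textbf{Inverse problems.} We consider the recovery of $x\in\R^n$ from $y=Ax+e$, where $A\in\R^{m\times n}$ is known and $e$ is noise. Agreement with $y$ is measured by a data-fidelity term $g$, for example the least-squares term $g(x)=\frac12\|Ax-y\|^2$.

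\textbf{Plug-and-Play Priors.} Algorithm~\ref{alg} states PnP-ADMM~\cite{Venkat,Sreehari}. The MMSE denoiser of a non-degenerate prior equals $\prox_{\gamma h}$ for an implicit regularizer $h$ that may be nonconvex~\cite{Gribonval}. This identity underlies the analyses in~\cite{Xu2020,Shoushtari}.

\textbf{Distribution Shift.} Stationarity bounds under denoiser mismatch are known for PnP-ADMM~\cite{Shoushtari} and for PnP proximal gradient descent~\cite{XuLiTang1,XuLiTang2}. They take the size of the mismatch as given. The effect of the number of adaptation images is studied in~\cite{Shoushtari,XuLiTang2} by experiment.

\textbf{Learning denoisers.} Learning an MMSE denoiser is equivalent to estimating the score of the noisy distribution. Wibisono, Wu, and Yang~\cite{WWY} obtained the minimax rate $N^{-2/(n+4)}$, up to logarithms, for Lipschitz scores in fixed dimension, and asked for lower bounds in growing dimension. The recent work~\cite{Separation} shows that a score can be exponentially harder to learn than its distribution. In the positive direction, Bizeul and Klartag~\cite{BK} showed that Lipschitz functions can be learned from polynomially many samples under the Gaussian measure, and under log-concave measures that admit good polynomial approximation. The transition studied here is invisible to the Lipschitz constant of the score, which is at most $1/\sigma^2$ for every $L\le2$. To our knowledge, the dependence of the sample complexity on $L$ has not been determined before.

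\textbf{Our contributions.} \emph{\textbf{(1)}} We determine the exponential rate of the sample complexity of adaptation, up to a universal factor, for every $L>1$ and every signal-to-noise ratio. \emph{\textbf{(2)}} We compute the exact limiting minimax gap for expansive denoisers with subexponentially many samples, including when the source prior is close to the target. \emph{\textbf{(3)}} We derive corresponding guarantees and obstructions for PnP-ADMM reconstruction.

\section{Proposed Work}

This section formulates adaptation as a minimax problem and states the results. Vector norms are Euclidean, matrix norms are spectral unless marked as Frobenius, and logarithms are natural. We write $\xi$ for a standard Gaussian vector independent of everything else.

\subsection{PnP-ADMM with Adapted Denoiser}

\begin{algorithm}[t]
\caption{PnP-ADMM}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} denoiser $\D$, parameter $\gamma>0$, and $z^0=s^0=0$.
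\For{$k=1,\dots,K$}
\State $x^k\leftarrow\prox_{\gamma g}(z^{k-1}-s^{k-1})$
\State $z^k\leftarrow\D(x^k+s^{k-1})$
\State $s^k\leftarrow s^{k-1}+x^k-z^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Fix a noise level $\sigma>0$. The MMSE denoiser of a target prior $p$ is
\[
\D_p(v)\defn\E[x\,|\,v],\qquad v=x+\sigma\xi,\qquad x\sim p.
\]
The \emph{gap} of another denoiser $\D$ is its excess mean squared error per pixel,
\[
\Delta(\D,p)\defn\frac1n\E\|\D(v)-\D_p(v)\|^2
=\frac1n\E\|\D(v)-x\|^2-\frac1n\E\|\D_p(v)-x\|^2 .
\]
Its \emph{reconstruction error} is $\Ecal_K(\D,p)\defn\frac1n\E\|z^K-x\|^2$, where $z^K$ is the output of Algorithm~\ref{alg} and $x\sim p$.

An \emph{adaptation rule} receives $N$ independent clean images from $p$ and returns a denoiser $\Dhat$. It may be randomized, use unlimited computation, and have complete knowledge of any fixed source prior $\widehat p$. Fine-tuning a pretrained network, with any architecture and loss, is such a rule.

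\subsection{Theoretical Analysis}

We make two assumptions on the target.

\begin{assumption}\label{as:energy}
An image $x\sim p$ satisfies $\|x\|^2\le n\tau^2$ almost surely.
\end{assumption}

This holds whenever the pixel values lie in $[-\tau,\tau]$.

\begin{assumption}\label{as:lip}
The denoiser $\D_p$ is $L$-Lipschitz on $\R^n$, where $L\ge1$.
\end{assumption}

This concerns a single noise level. When $\D_p=\prox_{\gamma h}$, it is equivalent to $\gamma\nabla^2h\succeq-(1-1/L)I$ on the range of $\D_p$. Thus $1-1/L$ measures the nonconvexity of the implicit regularizer. The step-size condition of~\cite{Shoushtari} bounds $\gamma\nabla^2h$ by $1/4$ on both sides, and its lower half is Assumption~\ref{as:lip} with $L=4/3$.

Let $\Pcal_n$ be the set of priors that satisfy both assumptions. Define
\[
\Gcal_n(N)\defn\inf_{\text{rules}}\ \sup_{p\in\Pcal_n}\E\,\Delta(\Dhat,p),
\qquad
\kappa\defn\frac{\tau^2}{t_*}=\Big(1-\frac1L\Big)\frac{\tau^2}{\sigma^2}.
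\]
In asymptotic statements, $n\to\infty$ while $\sigma$, $\tau$, and $L$ stay fixed. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $L>1$, $\alpha>0$, and $N=\lfloor e^{\alpha n}\rfloor$.
\begin{itemize}
\item[(a)] If $\alpha>\frac12\log(1+\kappa)$, then $\Gcal_n(N)=O(n^{-1/2})$. This is attained by minimizing the empirical MSE loss over a finite family of $L$-Lipschitz MMSE denoisers.
\item[(b)] If $\alpha\le\frac12\log(1+\kappa/23)$, then $\liminf_{n\to\infty}\Gcal_n(N)>0$.
\end{itemize}
\end{theorem}

The two thresholds differ by a factor of at most $23$ and by less than $1.6$ nats per pixel. Their ratio tends to one as $\kappa\to\infty$. Up to this constant, the Lipschitz bound multiplies the signal-to-noise ratio in Shannon's capacity formula by $1-1/L$.

Both thresholds tend to zero as $L\downarrow1$. The attainable accuracy, however, is discontinuous there. Let $\delta_0\defn\sigma^2\tau^2/(\sigma^2+\tau^2)$. Multiplying $v$ by $\tau^2/(\sigma^2+\tau^2)$ gives a gap of at most $\delta_0$ without any data.

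\begin{theorem}\label{thm:jump}
The following statements hold.
\begin{itemize}
\item[(a)] If $L=1$ and $n,N\ge2$, then $\Gcal_n(N)\le C(\sigma^2+\tau^2)\log n/\log N$, where $C$ is universal.
\item[(b)] If $L>1$ and $\log N=o(n)$, then $\Gcal_n(N)\to\delta_0$. Moreover, for each $\delta\in(0,\delta_0]$ there are Gaussian source priors $\widehat p$, possibly degenerate, such that the minimax gap over $\{p\in\Pcal_n:\Delta(\D_{\widehat p},p)\le\delta\}$ tends to $\delta$.
\end{itemize}
\end{theorem}

Part (a) is the endpoint of the bound behind Theorem~\ref{thm:main}(a), and is in the spirit of~\cite{BK}. Part (b) says that once any expansion is allowed, leaving the source denoiser unchanged is asymptotically minimax, however small the initial mismatch.

A small gap does not by itself control PnP-ADMM, since the algorithm evaluates the denoiser on inputs that are not distributed like $v$. We therefore treat reconstruction directly.

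\begin{assumption}\label{as:model}
We have $m\le n$, $\|A\|\le1$, and $e\sim\Ncal(0,\sigma^2I)$ independent of $x$. The map $\prox_{\gamma g}$ is single-valued and jointly Lipschitz in its argument and in $y$, with a constant independent of $n$.
\end{assumption}

Least squares satisfies the last condition for every $\gamma>0$. Convexity of $g$ is not required.

\begin{theorem}\label{thm:pnp}
Let $L>1$ and let Assumption~\ref{as:model} hold.
\begin{itemize}
\item[(a)] Fix $K\ge1$ and $\alpha>\frac12\log(1+\kappa)$. There is a rule, depending on $A$ and the solver, that uses $\lfloor e^{\alpha n}\rfloor$ images and returns an $L$-Lipschitz MMSE denoiser with
\[
\E\,\Ecal_K(\Dhat,p)\le\inf_{q\in\Pcal_n}\Ecal_K(\D_q,p)+O(n^{-1/4})
\qquad\text{uniformly over }p\in\Pcal_n.
\]
\item[(b)] Let $g$ be least squares, and fix $\gamma,\eta,\delta>0$. There are $K,n_0$, and $c>0$ with the following property. Let $n\ge n_0$ and $\|A\|_F^2\ge\eta n$, and let $\widehat x$ be any estimator based on $y$ and at most $e^{cn}$ target images. Then some $p\in\Pcal_n$ satisfies
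\[
\Ecal_K(\D_p,p)\le\delta
\qquad\text{and}\qquad
\frac1n\E\|\widehat x-x\|^2\ge\frac1n\tr\big[(\tau^{-2}I+\sigma^{-2}A^{\mathsf T}A)^{-1}\big]-\delta .
\]
\end{itemize}
\end{theorem}

The infimum in (a) includes the target denoiser. For an example of (b), take $2\times$ super-resolution by block averaging, so that $A$ has rank $n/4$. PnP-ADMM with the target denoiser reaches error $\delta$ in a number of iterations independent of $n$. Every method trained on at most $e^{cn}$ images, including an end-to-end network, has error at least $\frac34\tau^2-\delta$ on some such target.

The upper bounds combine soft covering~\cite{HanVerdu} at a noise variance just below $t_*$, the heat-flow transport of Kim and Milman~\cite{KimMilman}, and Hermite truncation as used in~\cite{BK}. Lipschitz estimates for this transport appear in~\cite{MS}, and mean-square estimates for a related flow appear in~\cite{KL}. The lower bounds start from a channel code, as does the bound for entropy estimation in~\cite{Goldfeld}. A prior supported on such a code has a very steep denoiser between codewords. The main step is to fill in the convex hull of the code so that the exact MMSE denoiser becomes globally $L$-Lipschitz while a fixed share of the mass stays near the codewords. We do this with an envelope of Lasry--Lions type~\cite{LasryLions}, and control the added mass by the McMullen--Vitale inequality~\cite{McMullen,Vitale}.

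\section{Conclusion}

Expansive MMSE denoisers are compatible with the convergence of PnP-ADMM, but they carry a statistical cost. The worst-case number of images needed for adaptation grows exponentially, at a rate comparable to $\frac12\log(1+(1-1/L)\tau^2/\sigma^2)$ per pixel. In particular, a Lipschitz bound and a small initial mismatch cannot account for the few-shot success observed in~\cite{Shoushtari,XuLiTang2}. An explanation must use further structure of images, such as locality.

\section*{Limitations}

We do not determine the exact exponent between the two thresholds of Theorem~\ref{thm:main}, or the exact gap at positive exponents below them. The rules in the upper bounds are not computationally efficient. Theorem~\ref{thm:pnp}(a) concerns a fixed number of iterations and a known forward model. The lower bounds are worst-case statements, and we do not claim that natural images resemble the hard priors. The paper contains no experiments.

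\newpage
\appendix
{\Large Supplementary Material}

The facts (F1)--(F7) are stated in Section~\ref{sec:facts}. We put $\rho^2\defn\sigma^2+\tau^2$ and write $W_2$ for the quadratic Wasserstein distance. Unless stated otherwise, $C$ is a universal constant that may change between occurrences.

\section{Proof of Theorem 1}\label{sec:proof1}

\emph{Part (a).} Choose $T\in[\sigma^2,t_*)$ with $\frac12\log(1+\tau^2/T)<\alpha$. Apply Lemma~\ref{lem:select} to $\Rcal=\{\D_q:q\in\Pcal_n\}$ with $B=L$ and $\ell=\lfloor c\sqrt n\rfloor$. For a small enough fixed $c>0$, its sample-size condition holds for all large $n$. Since $\D_p\in\Rcal$, the infimum in the lemma is zero, and $\E\,\Delta(\Dhat,p)\le CL^2\rho^2\Lambda/\ell=O(n^{-1/2})$.

\emph{Part (b).} Put $\kappa'=\max\{\kappa,6\}$. Apply Lemma~\ref{lem:gap} with
\[
d=\lfloor n\kappa/\kappa'\rfloor,\qquad \theta=\kappa't_*,\qquad b=t_*,
\]
so that $d\theta\le n\tau^2$. As $r\uparrow(\kappa'-1)t_*$ and $\beta\uparrow1$, the ratio $r/\nu$ in~\eqref{eq:params} tends to $(\kappa'-1)/16$. The lemma therefore gives $\liminf\Gcal_n(N)>0$ whenever
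\[
\alpha<\frac{\kappa}{2\kappa'}\log\frac{\kappa'+15}{16}.
\]
The right side strictly exceeds $\frac12\log(1+\kappa/23)$. For $\kappa\ge6$ this follows from $(\kappa+15)/16>1+\kappa/23$. For $\kappa<6$ it follows from $\frac16\log\frac{21}{16}>\frac1{23}$. \qed

\section{Useful results for Theorem 1}

\subsection{Upper bound}

In this subsection $L>1$, $T\in[\sigma^2,t_*)$, $\ell\ge1$ is an integer, and
\[
\Lambda\defn\frac{t_*-\sigma^2}{t_*-T}\ge1,\qquad
H\defn\frac n2\log\Big(1+\frac{\tau^2}{T}\Big),\qquad
H_\ell\defn H+\ell\sqrt{2H}.
\]
For $p\in\Pcal_n$, let $p_t$ be the density of $x+\sqrt t\,\xi$.

\begin{lemma}\label{lem:flow}
There is a smooth Lipschitz map $S$ that pushes $p_T$ forward to $p_{\sigma^2}$ and satisfies
\[
T\int\|\nabla S\|_F^2\,p_T\le2\Lambda n\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $D_t$ be the MMSE denoiser at variance $t$ and let $J_t\succeq0$ be its Jacobian. We first show that
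\begin{equation}\label{eq:hess}
\nabla^2\log p_t=\frac{J_t-I}{t}\preceq\frac{I}{t_*-t},\qquad \sigma^2\le t<t_*.
\end{equation}
Put $s=t_*-\sigma^2=\sigma^2/(L-1)$. At $t=\sigma^2$, the claim is Assumption~\ref{as:lip} and (F1). For $t=\sigma^2+u$ with $0<u<s$, regard $p_{\sigma^2}$ as a prior observed in noise of variance $u$. Its posterior is $(1/u-1/s)$-strongly log-concave. Facts (F1) and (F2) then bound $\nabla^2\log p_t$ by $u^{-2}(1/u-1/s)^{-1}-1/u=1/(s-u)$, which is~\eqref{eq:hess}.

Both $p_t$ and $D_tp_t$ solve the heat equation, so $(\partial_t-\frac12\sum_i\partial_i^2)(\|D_t\|^2p_t)=-\|J_t\|_F^2\,p_t$. All terms have Gaussian decay because $p$ has bounded support. Integration gives
\begin{equation}\label{eq:energy}
\int_{\sigma^2}^T\!\int\|J_t\|_F^2\,p_t\,dt\le\int\|D_{\sigma^2}\|^2p_{\sigma^2}\le n\tau^2 .
\end{equation}

Let $F_t$ be the flow of the field $-\frac12\nabla\log p_t$, with $F_{\sigma^2}$ the identity. The field is smooth and globally Lipschitz for $t\in[\sigma^2,T]$. Its continuity equation is the heat equation, so $F_t$ pushes $p_{\sigma^2}$ to $p_t$. Set $S=F_T^{-1}$.

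Along a trajectory, $\Psi_t=(\nabla F_t)^{-1}$ satisfies $\Psi_t'=\frac12\Psi_t\nabla^2\log p_t$. By~\eqref{eq:hess}, $\frac{d}{dt}\|\Psi_t^{\mathsf T}w\|^2\le\|\Psi_t^{\mathsf T}w\|^2/(t_*-t)$ for every vector $w$. Hence $P_t\defn\Psi_t^{\mathsf T}\Psi_t$ satisfies $0\preceq P_t\preceq\Lambda I$, and $S$ is Lipschitz. We also have $tP_t'=\frac12(J_tP_t+P_tJ_t)-P_t$. Therefore
\begin{align*}
\frac{d}{dt}\Big[t\tr P_t+\frac{t}{2\Lambda}\tr P_t^2\Big]
&=\tr(J_tP_t)+\frac1\Lambda\tr(J_tP_t^2)-\frac1{2\Lambda}\tr P_t^2\\
&\le2\tr(J_tP_t)-\frac1{2\Lambda}\tr P_t^2\ \le\ 2\Lambda\|J_t\|_F^2 ,
\end{align*}
where we used $J_t\succeq0$ and $P_t^2\preceq\Lambda P_t$, and then completed the square. The bracket starts at no more than $\frac32n\sigma^2$. Integrate in $t$, average over the starting point, and apply~\eqref{eq:energy}. Since $\tr P_T=\|\nabla S\|_F^2$ at the endpoint of the trajectory, the result follows.
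\end{proof}

Let $\lambda_p$ denote the law of $\Gamma_p(v)\defn(v,\D_p(v)/L)\in\R^{2n}$ for $v\sim p_{\sigma^2}$.

\begin{lemma}\label{lem:net}
There is a finite set $\Fcal\subset\Pcal_n$ with $\log|\Fcal|\le(Cn)^{\ell+1}e^{H_\ell}$ such that every $p\in\Pcal_n$ has some $q\in\Fcal$ with $W_2(\lambda_p,\lambda_q)\le C\rho\sqrt{\Lambda n/\ell}$.
\end{lemma}

\begin{proof}
\emph{Soft covering.} Let $\phi_t$ be the density of $\Ncal(0,tI)$. For $w=x+\sqrt T\xi$, define
\[
\imath(x,w)\defn\log\frac{\phi_T(w-x)}{\phi_{T+\tau^2}(w)}
=H+\frac{\|x\|^2+2\sqrt T\langle x,\xi\rangle-\tau^2\|\xi\|^2}{2(T+\tau^2)} .
\]
Given $x$, the last term has mean at most zero and variance at most $n\tau^2/(T+\tau^2)\le2H$. Thus $\Pr(\imath>H_\ell)\le\ell^{-2}$.

Draw $x_1,\dots,x_M$ independently from $p$, where $M=\lceil\ell^4e^{H_\ell}\rceil$, and set $\bar p(w)=M^{-1}\sum_j\phi_T(w-x_j)$. Split each summand according to whether $\imath(x_j,w)\le H_\ell$. The average of the parts with $\imath\le H_\ell$ has variance at most $M^{-1}e^{H_\ell}\phi_{T+\tau^2}(w)p_T(w)$. The remaining parts have expected total mass at most $\ell^{-2}$. By Cauchy--Schwarz,
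\begin{equation}\label{eq:cover}
\E\int|\bar p-p_T|\le\sqrt{e^{H_\ell}/M}+2\ell^{-2}\le3\ell^{-2}.
\end{equation}

\emph{Polynomial approximation.} Put $f_j(\xi)=\Gamma_p(S(x_j+\sqrt T\xi))$, and let $\bar\lambda$ be the uniform mixture of the laws of $f_j(\xi)$. The measures $\bar\lambda$ and $\lambda_p$ are the images of $\bar p$ and $p_T$ under the same map, and $\E\bar\lambda=\lambda_p$. The fourth moment of $\lambda_p$ is at most $Cn^2\rho^4$. A maximal coupling, Cauchy--Schwarz, and~\eqref{eq:cover} give
\[
\E\,W_2^2(\bar\lambda,\lambda_p)\le Cn\rho^2/\ell .
\]
For $M$-tuples of maps, write $\|f\|_*^2=M^{-1}\sum_j\E_\xi\|f_j(\xi)\|^2$. The distance between two tuples in this norm bounds the $W_2$ distance between their mixtures. Let $\tilde f_j$ be the Hermite truncation of $f_j$ at degree $\ell$. Since $\Gamma_p$ is $\sqrt2$-Lipschitz, Lemma~\ref{lem:flow} and (F3) give
\[
\E\|f-\tilde f\|_*^2\le4\Lambda n\rho^2/\ell,\qquad \E\|\tilde f\|_*^2\le2n\rho^2 .
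\]
By Markov's inequality, some choice of $x_1,\dots,x_M$ satisfies the last three bounds, without the expectations, up to a factor of four.

\emph{Counting.} Every $\lambda_p$ is thus within $C\rho\sqrt{\Lambda n/\ell}$ of the mixture of a polynomial tuple of norm at most $3\rho\sqrt n$. These tuples lie in one Euclidean space, independent of $p$, of dimension $2nM\binom{n+\ell}{\ell}\le M(2n)^{\ell+1}$. The volume bound covers the ball of radius $3\rho\sqrt n$ by at most $(1+6\sqrt\ell)^{M(2n)^{\ell+1}}$ balls of radius $\rho\sqrt{n/\ell}$. For each small ball that contains the tuple of some prior, put one such prior in $\Fcal$. The triangle inequality gives the distance bound. The powers of $\ell$ in $\log|\Fcal|$ are absorbed into $C^{\ell+1}$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\omega$ be an independent random variable with known law. Let $\Rcal$ be a nonempty family of maps $R(v,\omega)$ that are $B$-Lipschitz in $v$ and bounded in norm by $\tau\sqrt n$. Put
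\[
r_p(R)\defn\big(n^{-1}\E\|R(v,\omega)-\D_p(v)\|^2\big)^{1/2}.
\]
If $N\ge(Cn)^{\ell+1}e^{H_\ell}$, then empirical MSE minimization over a fixed finite subset of $\Rcal$ returns $\widehat R$ with
\[
\E\,r_p(\widehat R)^2\le\Big(\inf_{R\in\Rcal}r_p(R)+C(B+L)\rho\sqrt{\Lambda/\ell}\Big)^2
\qquad\text{for all }p\in\Pcal_n.
\]
\end{lemma}

\begin{proof}
Write the distance bound in Lemma~\ref{lem:net} as $\varepsilon\sqrt n$. For each $q\in\Fcal$, choose $R_q\in\Rcal$ with $r_q(R_q)\le\inf r_q+\varepsilon$. Coupling $\lambda_p$ and $\lambda_q$ shows that
\[
|r_p(R)-r_q(R)|\le(B+L)W_2(\lambda_p,\lambda_q)/\sqrt n\qquad\text{for all }R\in\Rcal.
\]
Hence some $q\in\Fcal$ satisfies $r_p(R_q)\le\inf r_p+3(B+L)\varepsilon$.

For each training image $x_i$, simulate $v_i$ and $\omega_i$. Minimize the average of $n^{-1}\|R_q(v_i,\omega_i)-x_i\|^2$ over $q\in\Fcal$. This loss lies in $[0,4\tau^2]$, and its mean is $r_p(R_q)^2$ plus a term independent of $q$. By Hoeffding's inequality, the expected excess risk is at most $C\tau^2\sqrt{\log(2|\Fcal|)/N}$. This is at most $\tau^2/\ell$ when the constant in the sample-size condition is large enough.
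\end{proof}

\subsection{Lower bound}\label{sec:hard}

Fix $L>1$, $\beta\in(0,1)$, and $r,b,\theta>0$ with $r+b<\theta$. Fix also $a,a'$ such that
\begin{equation}\label{eq:params}
0<a'<a<\frac12\log\Big(1+\frac r\nu\Big),\qquad\text{where}\quad\nu\defn\frac{4(t_*+b)^2}{b\beta^2}.
\end{equation}
We work in $\R^d$. The terms $o(1)$ refer to $d\to\infty$ and depend only on these fixed parameters and on $\sigma$.

Draw $M=\lceil e^{ad}\rceil$ independent centers $c_j\sim\Ncal(0,rI)$. Call $c_j$ \emph{good} if
\begin{itemize}
\item $\|c_j\|^2\le(r+\theta-b)d/2$, and
\item $c_j$ is the nearest center to $c_j+\sqrt\nu\,\xi$ with probability at least $1-\epsilon_d$ over $\xi$.
\end{itemize}
By (F5), Markov's inequality, and the law of large numbers, we can choose $\epsilon_d\to0$ so that the expected fraction of good centers is $1-o(1)$. Voronoi cells are convex, so the second property persists at every variance below $\nu$. In particular, it holds at $b$ and $b+\sigma^2$. If no center is good, use the origin as the only good center in the construction below.

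Let $\Hcal$ be the convex hull of the good centers. For a probability vector $w$ on them, write $c_w=\sum_jw_jc_j$. Define
\begin{align}
U(x)&\defn\min_w\Big\{\frac{\|x-c_w\|^2}{2b}+\frac{\sum_jw_j\|c_j\|^2-\|c_w\|^2}{2(t_*+b)}\Big\},\label{eq:U}\\
\Omega&\defn\{x:\|x\|^2\le\theta d,\ \dist(x,\Hcal)\le2\sqrt{bd}\},
\qquad p\defn Z^{-1}e^{-U}\mathbf 1_\Omega,\nonumber
\end{align}
where $Z$ is the normalizing constant. The second term in~\eqref{eq:U} is a multiple of a variance. Hence $0\le U(x)\le\|x-c_j\|^2/(2b)$ for each good $j$. The set $\Omega$ is convex, and the norm bound on good centers implies
\begin{equation}\label{eq:inside}
\Pr(c+\sqrt b\,\xi\in\Omega)=1-o(1)\qquad\text{uniformly over }c\in\Hcal.
\end{equation}

\begin{lemma}\label{lem:hard}
For every realization of the centers, $\D_p$ is $L$-Lipschitz and
\[
1-o(1)\le\frac{Z}{(2\pi b)^{d/2}}\le\frac{M}{1-\beta-o(1)} .
\]
\end{lemma}

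\begin{proof}
By Cauchy--Schwarz, the quadratic form
\[
\frac{\|x-c\|^2}{b}+\frac{\|x\|^2}{t_*}-\frac{\|c\|^2}{t_*+b}
\]
is nonnegative, so it is convex in $(x,c)$. Partial minimization over $w$ shows that $U(x)+\|x\|^2/(2t_*)$ is convex. Every denoising posterior of $p$ is therefore strongly log-concave with parameter $1/\sigma^2-1/t_*=1/(L\sigma^2)$. Facts (F1) and (F2) give $0\preceq\nabla\D_p\preceq LI$.

The lower bound on $Z$ follows from~\eqref{eq:inside}. For the upper bound, fix a good center $c_j$. Let $B_j$ be the convex hull of the origin and the vectors $(c_i-c_j)/\|c_i-c_j\|^2$, over good $i\ne j$. Put $h_j(\xi)=\max_{z\in B_j}\langle z,\xi\rangle$. If $h_j(\xi)>1/(2\sqrt\nu)$, then another center is closer than $c_j$ to $c_j+\sqrt\nu\,\xi$. This event has probability at most $\epsilon_d$. Applying this bound to each generating vector separately shows that all of them have norm $o(1)$. By (F3), $h_j(\xi)$ has variance $o(1)$, and consequently
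\begin{equation}\label{eq:width}
\E\,h_j(\xi)\le\frac1{2\sqrt\nu}+o(1).
\end{equation}

Now fix $x$, let $w$ attain the minimum in~\eqref{eq:U}, and put $s_j=\sum_iw_i\|c_i-c_j\|^2$. Then
\[
c_w\in c_j+s_jB_j\quad\text{for every good }j,\qquad
\sum_jw_js_j=2\Big(\sum_jw_j\|c_j\|^2-\|c_w\|^2\Big).
\]
Set $\mu=1/(4(t_*+b))$. For an index $j$ minimizing $s_j$, the second term of~\eqref{eq:U} is at least $\mu s_j$. The sets $sB_j$ increase with $s$, and $e^{-\mu s_j}=\int_{s_j}^\infty\mu e^{-\mu s}ds$. Therefore
\[
e^{-U(x)}\le\sum_{j\text{ good}}\int_0^\infty\mu e^{-\mu s}
\exp\Big(-\frac{\dist(x,c_j+sB_j)^2}{2b}\Big)\,ds .
\]
Integrate in $x$ using (F4) and~\eqref{eq:width}. Since $1/(2\sqrt{b\nu})=\beta\mu$, we obtain
\[
\frac{Z}{(2\pi b)^{d/2}}\le M\int_0^\infty\mu e^{-(1-\beta-o(1))\mu s}\,ds=\frac{M}{1-\beta-o(1)} .\qedhere
\]
\end{proof}

We compare two experiments. In both, we draw the centers and then a training set $\mathcal X$ of $N\le e^{a'd}$ images from $p$. Under $\Pbb$, the test image $x$ is a fresh draw from $p$. Under $\Qbb$, it is $x=c_{j_0}+\sqrt b\,\xi$, where $j_0$ is an independent uniform index in $\{1,\dots,M\}$. Measurement noise and the randomness of a rule are the same in both experiments.

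\begin{lemma}\label{lem:compare}
The two experiments have the following properties.
\begin{itemize}
\item[(i)] Uniformly over events $E$ determined by the centers, $\mathcal X$, $x$, and independent randomness, $\Pbb(E)\ge(1-\beta)\Qbb(E)-o(1)$.
\item[(ii)] Under $\Qbb$, the law of $(\mathcal X,c_{j_0})$ is within total variation distance $o(1)$ of the product of the law of $\mathcal X$ and $\Ncal(0,rI)$.
\end{itemize}
\end{lemma}

\begin{proof}
With $\Qbb$-probability $1-o(1)$, the center $c_{j_0}$ is good, it is the nearest center to $x$, and $x\in\Omega$. Restricted to this event, the density of $x$ given the centers is at most $M^{-1}(2\pi b)^{-d/2}e^{-U}\mathbf 1_\Omega$. Lemma~\ref{lem:hard} bounds this by $p/(1-\beta-o(1))$, which proves (i).

We have $p\le1/Z$, and the ball of radius $\sqrt{\theta d}$ has volume at most $(2\pi e\theta)^{d/2}$. The Kullback--Leibler divergence of $p$ from the uniform law on this ball is thus at most $\frac d2\log(e\theta/b)+o(1)$. Write $\mathsf I$ for mutual information. Independence of the centers gives
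\[
\mathsf I(c_{j_0};\mathcal X)\le\frac1M\sum_j\mathsf I(c_j;\mathcal X)
\le\frac1M\mathsf I(c_1,\dots,c_M;\mathcal X)=O\Big(\frac{Nd}{M}\Big)=o(1).
\]
Pinsker's inequality proves (ii).
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that $d\le n$ and $d\theta\le n\tau^2$. Regard $p$ as a prior on $\R^n$ by appending zero coordinates. Then $p\in\Pcal_n$. For every rule using $N\le e^{a'd}$ images, some realization of $p$ satisfies
\[
\E\,\Delta(\Dhat,p)\ge\frac dn\big((1-\beta)\zeta-o(1)\big),
\qquad\text{where}\quad\zeta\defn\frac{\sigma^4r}{(b+\sigma^2)(r+b+\sigma^2)} .
\]
\end{lemma}

\begin{proof}
Membership in $\Pcal_n$ follows from Lemma~\ref{lem:hard}. The last $n-d$ coordinates of the noisy image are independent noise, so we work with the first $d$.

Let $\D^j(v)=(bv+\sigma^2c_j)/(b+\sigma^2)$ be the MMSE denoiser of $\Ncal(c_j,bI)$. Let $j(v)$ index the center nearest to $v$. Let $u(v)$ be a unit vector in the direction of $\D_p(v)-\D^{j(v)}(v)$, chosen arbitrarily when this difference vanishes.

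Under $\Pbb$, given the centers and $v$, the image $x$ has mean $\D_p(v)$ and covariance at most $L\sigma^2I$. Hence $|\langle u(v),x-\D_p(v)\rangle|\le d^{1/4}$ with probability $1-o(1)$. By Lemma~\ref{lem:compare}(i), applied to the complementary event, the same holds under $\Qbb$.

Under $\Qbb$, given the centers, $j_0$, and $v$, the image $x$ has mean $\D^{j_0}(v)$ and covariance at most $\sigma^2I$. Hence $|\langle u(v),x-\D^{j_0}(v)\rangle|\le d^{1/4}$ with probability $1-o(1)$. Also $j(v)=j_0$ with probability $1-o(1)$. Combining the three events gives
\begin{equation}\label{eq:local}
\Qbb\big(\|\D_p(v)-\D^{j_0}(v)\|\le2d^{1/4}\big)=1-o(1).
\end{equation}

Under the product law of Lemma~\ref{lem:compare}(ii), the vector $\D^{j_0}(v)$ given $(\mathcal X,v)$ is Gaussian with covariance $\zeta I$. By (F6) and that lemma, $\|\Dhat(v)-\D^{j_0}(v)\|^2\ge\zeta d-d^{2/3}$ with $\Qbb$-probability $1-o(1)$. By~\eqref{eq:local}, the event $\|\Dhat(v)-\D_p(v)\|^2\ge(\zeta-o(1))d$ also has $\Qbb$-probability $1-o(1)$. Its $\Pbb$-probability is therefore at least $1-\beta-o(1)$. This proves the bound on average over the centers, and hence for some realization.
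\end{proof}

\section{Proof of Theorem 2}

\emph{Part (a).} The class $\Pcal_n$ grows with $L$. We may therefore use Lemma~\ref{lem:select} with a value $L\in(1,2]$ so close to one that $T=(\sigma^2+t_*)/2\ge n\tau^2$. Then $\Lambda=2$ and $H_\ell\le\ell+1$. As in Section~\ref{sec:proof1}, $N\ge(Cn)^{\ell+1}$ implies $\Gcal_n(N)\le C\rho^2/\ell$. Take the largest admissible $\ell\ge1$. If there is none, then $\log N\le C\log n$, and the bound $\Gcal_n(N)\le\delta_0$ suffices.

\emph{Part (b).} Put $d=\lfloor n\delta/\delta_0\rfloor$. Let $\widehat p$ be $\Ncal(0,\tau^2I_d)$ with zero coordinates appended. Its denoiser multiplies the first $d$ coordinates by $\tau^2/\rho^2$ and sets the others to zero. Suppose that $p$ is supported on these $d$ coordinates and that $\|x\|^2\le d\tau^2$. Then the total mean squared error of $\D_{\widehat p}$ is at most
\[
d\,\frac{\sigma^4\tau^2+\tau^4\sigma^2}{\rho^4}=d\delta_0\le n\delta .
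\]
Thus the priors of Lemma~\ref{lem:gap} with $\theta=\tau^2$ belong to the restricted class. When $\delta=\delta_0$, so does every prior in $\Pcal_n$.

Since $\log N=o(n)$, the lemma applies to every fixed choice of $r,b,\beta$. Let $n\to\infty$, and then let $b,\beta\downarrow0$ with $r=\tau^2-2b$. We have $\zeta\to\delta_0$, so the lower limit of the minimax gap is at least $\delta$. Returning $\D_{\widehat p}$ gives the matching upper bound. \qed

\section{Proof of Theorem 3}

\emph{Part (a).} Let $\omega\sim\Ncal(0,\sigma^2(I-AA^{\mathsf T}))$ be independent of $(x,v)$. Then $(x,Av+\omega)$ has the same law as $(x,y)$. For $q\in\Pcal_n$, let $R^q(v,\omega)$ be the output of Algorithm~\ref{alg} with denoiser $\D_q$ and data $Av+\omega$. Its norm is at most $\tau\sqrt n$. By induction over the iterations, it is Lipschitz in $v$, with a constant depending only on $K$, $L$, and the constant in Assumption~\ref{as:model}. Moreover,
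\[
\Ecal_K(\D_q,p)=r_p(R^q)^2+n^{-1}\E\|\D_p(v)-x\|^2,\qquad r_p(R^q)\le2\tau .
\]
Apply Lemma~\ref{lem:select} to $\{R^q:q\in\Pcal_n\}$, with $T$ and $\ell$ as in Section~\ref{sec:proof1}.

\emph{Part (b).} Decreasing $L$ toward one shrinks $\Pcal_n$, so we may take $\kappa>0$ as small as we wish. Use the priors of Section~\ref{sec:hard} with $d=n$, $\theta=\tau^2$, and $r=\tau^2-2b$. By Lemma~\ref{lem:admm}, we can choose first $K$, then $\kappa,b,\beta$, and finally $a$, so that $\Ecal_K(\D_p,p)\le\delta$ on an event $E_0$. This event is determined by the centers and has probability $1-o(1)$. Set $c=a'=a/2$.

Under the product law of Lemma~\ref{lem:compare}(ii), the test image is $\Ncal(0,(\tau^2-b)I)$ and is independent of $\mathcal X$. Given $y$, it is Gaussian with covariance
\[
\Sigma_b=\big((\tau^2-b)^{-1}I+\sigma^{-2}A^{\mathsf T}A\big)^{-1}\succeq(1-b/\tau^2)\,\Sigma_0 .
\]
By (F6), the event $E_0\cap\{\|\widehat x-x\|^2\ge\tr\Sigma_b-n^{2/3}\}$ has $\Qbb$-probability $1-o(1)$. Its $\Pbb$-probability is at least $1-\beta-o(1)$. Hence some realization of the centers in $E_0$ satisfies
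\[
\frac1n\E\|\widehat x-x\|^2\ge(1-\beta)(1-b/\tau^2)\frac{\tr\Sigma_0}{n}-o(1).
\]
Since $\tr\Sigma_0\le n\tau^2$, it suffices to have chosen $\beta\tau^2+b\le\delta/2$. All error terms are uniform in $A$ and $\widehat x$. \qed

\section{Useful results for Theorem 3}

In this section, $C$ may depend on $\sigma,\tau,\gamma,\eta$, and $C_K$ may also depend on $K$.

\begin{lemma}\label{lem:admm}
In the setting of Theorem~\ref{thm:pnp}(b), construct $p$ as in Section~\ref{sec:hard} with $d=n$, $\theta=\tau^2$, and $\beta\le1/4$. Suppose that $\varepsilon\defn\sqrt a+\sqrt b+\kappa\le1$. With probability $1-o(1)$ over the centers,
\[
\Ecal_K(\D_p,p)\le CK^{-1/2}+C_K\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $\Hcal$. We analyze Algorithm~\ref{alg} with $\Pi$ as its denoiser, and then replace $\Pi$ by $\D_p$.

\emph{The measurements separate points of $\Hcal$.} The matrix $Q=A^{\mathsf T}A-n^{-1}\|A\|_F^2I$ has trace zero and norm at most one. In its eigenbasis, each $c_i^{\mathsf T}Qc_j$ is a sum of $n$ independent subexponential variables, with total mean zero. Bernstein's inequality and a union bound give $\max_{i,j}|c_i^{\mathsf T}Qc_j|\le C\sqrt a\,n$ with probability $1-o(1)$. Fix centers with this property. By bilinearity,
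\begin{equation}\label{eq:rip}
\eta\|z-z'\|^2\le\|A(z-z')\|^2+C\sqrt a\,n\qquad\text{for all }z,z'\in\Hcal.
\end{equation}

\emph{Iterations with $\Pi$.} For any denoiser $\D$, the inputs $v^k=x^k+s^{k-1}$ satisfy
\begin{equation}\label{eq:drs}
v^{k+1}=v^k-\D(v^k)+\prox_{\gamma g}(2\D(v^k)-v^k).
\end{equation}
Take $\D=\Pi$ and put $Y=\sqrt n+\|y\|$, so that $\E Y^2\le Cn$. Both $v^1$ and the fixed point in (F7) have norm at most $CY$. Hence $\|v^k\|\le CY$ for all $k$, and $\|x^{K+1}-z^K\|=\|v^{K+1}-v^K\|\le CY/\sqrt K$. The optimality condition for $x^{K+1}$ reads
\[
\gamma\nabla g(z^K)+s^K=-(I+\gamma A^{\mathsf T}A)(x^{K+1}-z^K).
\]
Take the inner product with $z^K-\Pi x$. Since $s^K=v^K-\Pi v^K$, we have $\langle s^K,z^K-\Pi x\rangle\ge0$. Therefore
\[
\|A(z^K-\Pi x)\|^2\le\frac{C\sqrt n\,Y}{\sqrt K}+\big\langle e+A(x-\Pi x),\,A(z^K-\Pi x)\big\rangle .
\]
Here $\|x-\Pi x\|\le2\sqrt{bn}$, and $\E\max_{j\text{ good}}|\langle e,Ac_j\rangle|\le C\sqrt a\,n$ for large $n$. Together with~\eqref{eq:rip}, this gives
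\begin{equation}\label{eq:projrisk}
\Ecal_K(\Pi,p)\le C(K^{-1/2}+\varepsilon).
\end{equation}

\emph{The denoiser is close to $\Pi$.} Fix any $v\in\R^n$. By the Gibbs variational principle, the posterior of $p$ given $v$ minimizes $\E_q\|x-v\|^2+2\sigma^2\mathrm{KL}(q\|p)$ over distributions $q$. Take $q$ to be $\Ncal(\Pi v,bI)$ conditioned on $\Omega$. We have $U(x)\le\|x-\Pi v\|^2/(2b)+\kappa n/2$. For large $n$, Lemma~\ref{lem:hard} and~\eqref{eq:inside} thus give
\[
\mathrm{KL}(q\|p)\le\log(4M)+\kappa n/2\le C\varepsilon n,\qquad \E_q\|x-\Pi v\|^2\le2bn .
\]
By Jensen's inequality,
\[
\|\D_p(v)-v\|^2\le\big(\|v-\Pi v\|+\sqrt{2bn}\big)^2+C\varepsilon n .
\]
On the other hand, $\D_p(v)\in\Omega$ lies within $2\sqrt{bn}$ of $\Hcal$. The defining inequality of the projection gives
\[
\|\D_p(v)-v\|^2\ge\|\D_p(v)-\Pi v\|^2+\|v-\Pi v\|^2-4\sqrt{bn}\,\|v-\Pi v\| .
\]
Comparing the two bounds yields
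\begin{equation}\label{eq:close}
\|\D_p(v)-\Pi v\|^2\le C\varepsilon(n+\|v\|^2)\qquad\text{for all }v\in\R^n.
\end{equation}

Replacing $\Pi$ by $\D_p$ changes the right side of~\eqref{eq:drs} by at most $3\|\D_p(v^k)-\Pi v^k\|$. The update with $\Pi$ is nonexpansive, and both runs have the same $v^1$. Induction using~\eqref{eq:close} shows that their outputs differ by at most $C_K\sqrt\varepsilon\,Y$. Combining this with~\eqref{eq:projrisk} proves the lemma.
\end{proof}

\section{Background material}\label{sec:facts}

\begin{itemize}
\item[(F1)] \emph{Tweedie's formulas.} Let $p_t$ be the density of $v=x+\sqrt t\,\xi$. Then $\E[x|v]=v+t\nabla\log p_t(v)$, and the Jacobian of this map is $\Cov(x|v)/t$. Both follow by differentiating the convolution; see~\cite{Gribonval}.

\item[(F2)] \emph{Brascamp--Lieb inequality}~\cite{BL}. A density $e^{-V}$ is $s$-strongly log-concave if $V-\frac s2\|\cdot\|^2$ is convex, with $+\infty$ allowed as a value. If $s>0$, its covariance is at most $I/s$.

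\item[(F3)] \emph{Hermite truncation}~\cite{BK}. Let $f$ be a Lipschitz map and let $\tilde f$ be its Gaussian $L^2$ projection onto polynomials of degree at most $\ell$. Then $\E\|f(\xi)-\tilde f(\xi)\|^2\le\E\|\nabla f(\xi)\|_F^2/(\ell+1)$. The case $\ell=0$ is the Gaussian Poincar\'e inequality.

\item[(F4)] \emph{McMullen--Vitale inequality}~\cite{McMullen,Vitale}. For a nonempty compact convex set $B\subset\R^d$ and $b>0$,
\[
(2\pi b)^{-d/2}\int e^{-\dist(x,B)^2/(2b)}\,dx\le\exp\Big(b^{-1/2}\,\E\max_{z\in B}\langle z,\xi\rangle\Big).
\]

\item[(F5)] \emph{Gaussian random coding}~\cite[Ch.~9]{CT}. Take $\lceil e^{ad}\rceil$ independent codewords from $\Ncal(0,rI_d)$, where $a<\frac12\log(1+r/\nu)$. Under noise $\Ncal(0,\nu I_d)$, the error probability of nearest-neighbor decoding, averaged over the code and the message, tends to zero as $d\to\infty$.

\item[(F6)] \emph{Anderson's inequality}~\cite{Anderson}. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Combined with Chebyshev's inequality, this shows that a Gaussian vector $w\in\R^d$ with covariance $\Sigma$ satisfies
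\[
\sup_{z\in\R^d}\Pr\big(\|w-z\|^2<\tr\Sigma-d^{2/3}\big)\le2\|\Sigma\|^2d^{-1/3}.
\]

\item[(F7)] \emph{Douglas--Rachford iteration}~\cite{BC}. Let $g$ be convex and differentiable, and let $\D$ be the projection onto a nonempty compact convex set. Then the update~\eqref{eq:drs} is firmly nonexpansive. It has the fixed point $v^*=z^*-\gamma\nabla g(z^*)$, where $z^*$ minimizes $g$ on that set. Consequently $\|v^k-v^*\|\le\|v^1-v^*\|$ and $\|v^{K+1}-v^K\|\le\|v^1-v^*\|/\sqrt K$.
\end{itemize}

\end{document}
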